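# The ln n Threshold for Pattern Cover Holds with O(log log n) Attributes, Unless NP Has Randomized Quasi-Polynomial Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Size-constrained weighted set cover asks for at most $k$ sets of least total cost that cover a given fraction of $n$ elements. In its main application, the elements are records and the sets are wildcard patterns over their attributes. We ask how many attributes it takes to make patterns as hard to approximate as arbitrary sets. Assume that NP has no randomized quasi-polynomial algorithms. For every $\epsilon>0$, we show that $O(\log\log n)$ attributes with large domains rule out a factor of $(1-\epsilon)\ln n$, in size or in cost, for polynomial-time algorithms that meet the coverage requirement. The factor is optimal, and so is the order of the number of attributes. The result holds when a pattern costs the largest measure among its records. For complete tables over binary attributes, we prove that the same factor is NP-hard. Hence, unless P = NP, the greedy algorithm for finding a minimum DNF from a truth table is optimal even in its leading constant.**

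## I. INTRODUCTION

Golab, Korn, Li, Saha and Srivastava [1] introduced *size-constrained weighted set cover* to summarize a table by a few cheap patterns. We study whether the structure of patterns permits better approximations than are possible for arbitrary sets.

### A. Motivation

Consider Table I, and let a pattern cost the largest measure among the records it matches.

TABLE I: A table with three attributes

| Type | Location | Channel | Measure |
|---|---|---|---|
| A | East | Web | 96 |
| A | East | Store | 1 |
| A | West | Web | 1 |
| A | West | Store | 1 |
| B | East | Web | 1 |
| B | East | Store | 1 |
| B | West | Web | 1 |
| B | West | Store | 96 |

Suppose that six records must be covered. The patterns (A, West, ALL), (B, ALL, Web) and (ALL, East, Store) do this at cost 3. Every solution with two patterns costs at least 96.

Such instances look far more structured than general set systems. The patterns form a lattice, the data determine their costs, and there are many fewer attributes than records. One might therefore hope to beat the factor $\ln n$ that is optimal for set cover [2], [3].

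The lower bounds in [1] leave room for this hope. With three attributes, they rule out size factors below $34/33$. To obtain the full hardness of set cover, Theorem 3 of [1] uses one attribute per record and assigns arbitrary weights to patterns. This leaves open how many attributes are needed, and whether costs computed from the data make the problem easier.

### B. Contributions and Organization

Our main result is that $O(\log\log n)$ attributes suffice. With that many attributes over large domains, no polynomial-time algorithm meets the coverage requirement within a factor of $(1-\epsilon)\ln n$ in size or in cost, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$ (Theorem 2 and Corollary 1). The measure takes only two values, as in Table I.

The second result concerns complete tables over $\log_2 n$ binary attributes. There the same factor is NP-hard under deterministic reductions (Theorem 1). This case is two-level logic minimization, so we obtain its approximation threshold, including the leading constant.

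Finally, we give matching algorithms by standard methods (Theorem 3). When the patterns can be enumerated, $(1+o(1))\ln n$ is achievable in size and cost simultaneously. With at most $\log_2\ln n-3$ attributes, $\frac12\ln n$ is achievable in both. Thus, under the assumption of Theorem 2 and for fixed $\epsilon<1/2$, the factor $(1-\epsilon)\ln n$ becomes hard at $\Theta(\log\log n)$ attributes.

The lower bounds rest on two constructions. The first encodes a set cover instance by patterns while wasting almost no bits in a record. The second replaces a large group of attributes by logarithmically many and preserves the optimum up to scaling.

### C. Roadmap

Section II gives the definitions and Section III discusses earlier work. Section IV proves the lower bounds, Section V gives the algorithms, and Section VI concludes.

## II. PROBLEM STATEMENT

A table $T$ has $n$ distinct records over $j$ attributes, and each record has a non-negative measure. A *pattern* fixes the values of some attributes, called its *support*, and has ALL elsewhere. Its cost is the largest measure of a record it matches. Table II lists the main symbols.

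TABLE II: Main symbols

| Symbol | Meaning |
|---|---|
| $n$, $j$ | Numbers of records and attributes |
| $k$, $\hat s$ | Size bound and coverage fraction |
| $\tau$ | Minimum number of patterns in a cover |
| $N$ | Size of a 3SAT formula |
| $\ell$ | Gap produced by the reduction |

*Definition 1 (following [1]):* Given $T$, $k$ and $\hat s$, let OPT be the least total cost of at most $k$ patterns that together match at least $\hat sn$ records. A *$(\gamma_1,\gamma_2)$-approximation* returns at most $\gamma_1k$ patterns, of total cost at most $\gamma_2\mathrm{OPT}$, that match at least $\hat sn$ records.

*Definition 2:* Suppose that each record is marked positive or negative. Let $\tau(T)$ be the least number of patterns that together match every positive record and no negative record. *Gap-$\gamma$ pattern cover* is the problem of distinguishing $\tau(T)\le k$ from $\tau(T)>\gamma k$.

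If $T$ consists of all of $\{0,1\}^j$, it is a truth table, and $\tau(T)$ is the least number of terms in a DNF for it.

Our reductions pass through the following intermediate objects.

*Definition 3:* A *system* $(P,\mathcal A)$ consists of a set $P$ of records and a set $\mathcal A$ of *allowed* patterns. We write $\tau(P,\mathcal A)$ for the least number of allowed patterns that cover $P$. A *bank* is a set of attributes with a common domain such that each allowed pattern fixes exactly one of them.

## III. RELATED WORK

Feige [2] proved the threshold $\ln n$ for set cover, assuming that NP has no algorithms running in time $N^{O(\log\log N)}$. Dinur and Steurer [3], building on Moshkovitz [4] and Moshkovitz and Raz [5], obtained NP-hardness. We use the many-party form of these reductions.

Feige's instances can be written as tables with polylogarithmically many attributes, one for each prover and answer. Each useful pattern then fixes one attribute. Covering with such patterns is vertex cover in $j$-partite hypergraphs, which can be approximated within $j/2$ (see [6]). That approach therefore needs $\Omega(\log n)$ attributes. Guruswami and Sandeep [7] study the related problem of covering hyperedges by larger subsets, and point out the lack of hardness techniques for it.

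For truth tables on $j$ variables, the greedy algorithm achieves $1+j\ln2$. Feldman [8] proved NP-hardness within $j^\gamma$ for some $\gamma>0$. Allender et al. [9] proved such a bound under a quasi-polynomial assumption, and asked whether $o(j)$ is achievable. Khot and Saket [10] obtained $j^{1-\epsilon}$, also under a quasi-polynomial assumption.

We borrow several tools.

- The degree reduction in Lemma 1 follows [5], [11].
- Masking the states of a branching program comes from secure computation [12], [13].
- Lemma 2 uses the moving knife of Dubins and Spanier [14].
- The monotone encoding and the parity variables in Theorem 1 follow [8], [9].
- Lemma 4 adapts the minimax proof of the dense model theorem [15], [16], and is close to leakage simulation [17].
- The hybrid argument in Lemma 5 is in the style of Nisan and Wigderson [18].

## IV. COMPLEXITY ANALYSIS

Fix $\epsilon\le1/100$ with $1/\epsilon$ an integer. The theorems are proved with a loss of $O(\epsilon)$ and follow by rescaling $\epsilon$. Put
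$$c=81/\epsilon,\qquad D=8c,\qquad C=c+30 .$$
We assume throughout that $N$ is large. Implied constants may depend on $\epsilon$.

### A. Agreement Instances

A map $\Gamma^L\to\Gamma^L$ is *local* if each output coordinate depends on at most one input coordinate.

An *agreement instance* has a set $U$ of variables, a nonempty label set $\Sigma_u\subseteq\Gamma^L$ for each $u\in U$, and a multiset of constraints. A constraint gives each *party* $t\in\mathbb Z_D$ a variable $u_t$ and a local map $\pi_t$. In a random constraint, each $u_t$ must be uniform on $U$.

The instance is *satisfiable* if some labeling $a$ makes $\pi_t(a(u_t))$ independent of $t$ in every constraint. It is *$\delta$-sound* if, for all $t\ne t'$ and all labelings $a,a'$, at most a $\delta$ fraction of the constraints have $\pi_t(a(u_t))=\pi_{t'}(a'(u_{t'}))$.

We use two published results on projection games. Such a game is a bipartite graph in which each edge maps labels of its left end to labels of its right end. Its value is the largest fraction of edges that one labeling satisfies.

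- **Moshkovitz and Raz [5].** For every $\nu=\nu(N)>0$, 3SAT reduces to distinguishing value 1 from value at most $\nu$ in biregular projection games of size $N^{1+o(1)}\mathrm{poly}(1/\nu)$ with $2^{\mathrm{poly}(1/\nu)}$ labels.
- **Dinur and Steurer [3, Corollary 1.3].** If a projection game has value at most $\nu$, its $R$-fold parallel repetition has value at most $(4\nu)^{R/4}$.

*Lemma 1:* In each of the regimes below, a 3SAT formula of size $N$ can be decided or transformed into an agreement instance in time $2^{O(\ell)}$. The instance has $|\Gamma|,L\le\ell^{1/10}$. It is satisfiable if the formula is, and $\ell^{-C}$-sound otherwise.

(a) $\ell=\Theta(\log N)$ and $D\ln|U|\le\epsilon\ell/2$.

(b) $\ell=\lceil\log^2N\rceil$, $L=O(1)$ and $\ln|U|=O(\sqrt\ell\log\ell)$.

*Proof:* Given a biregular projection game with left side $U$, form a constraint by choosing a right vertex and $D$ independent edges at it. A labeling for party $t'$ induces a random labeling of the right side. Hence the soundness is at most the value of the game. It remains to construct suitable games with local projections.

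For (b), take the game of [5] with $\nu=1/8$ and repeat it $O(\log\ell)$ times. Group the repetitions into $O(1)$ equal blocks, each with at most $\ell^{1/10}$ labels.

For (a), take the game of [5] with $\nu=(\log N)^{-\gamma}$ for a small constant $\gamma>0$. Let $X$ be its left side. On the set of edges at each right vertex $v$, place an expander of degree $\Delta=\mathrm{poly}(1/\nu)$ whose nontrivial normalized eigenvalues are at most $\nu$ in absolute value.

Define a new game whose left vertices are the old edges and whose right side is $X$. An old edge $u$ at $v$ is joined to the $X$-ends of its $\Delta$ expander neighbors. A label of $u$ lists labels for these ends that all project to one label $\sigma(u)$ of $v$. If there is no such list, the formula is unsatisfiable. The new projections select an entry of the list, so they are local on bit strings of length $\mathrm{poly}(1/\nu)$, after padding with zeros. The new game is biregular, and it has value 1 if the old game does.

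Suppose that the old game has value at most $\nu$, and fix a labeling of the new one. Among the old edges at $v$, let $p_\sigma$ be the fraction whose $X$-end projects to $\sigma$, and let $p'_\sigma$ be the fraction with $\sigma(u)=\sigma$. By expander mixing, the satisfied fraction of the new edges arising from $v$ is at most
$$\sum_\sigma\Big(p_\sigma p'_\sigma+\nu\sqrt{p_\sigma p'_\sigma}\Big)\le\max_\sigma p_\sigma+\nu .$$
So the new game has value at most $2\nu$.

A constant number of repetitions lowers this to $(\log N)^{-C-1}$. The size remains polynomial, and $L\le(\log N)^{1/10}$ if $\gamma$ is small enough. Finally, let $\ell$ be a sufficiently large constant multiple of $\log N$. ∎

### B. A System with Gap $\ell$ and About $e^\ell$ Records

In Feige's reduction, an element is a constraint together with a coloring of the projected labels by $\mathbb Z_D$. Party $t$ covers the element if its projected label has color $t$.

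We store the coloring in short *cells*. Each cell colors the labels whose hash lies in some interval. A pattern reads one cell and follows a masked computation to find the color of one label. The masks hide the projection and the interval from the pattern. The tables that support the computation are shared by all cells, so they occupy a negligible part of the record.

*1) Construction:* Put $A=\lceil\ell^{1/10}\rceil$, $\mu=c\ln A$ and $m=41L+40$. The number of cells is $B$, the least multiple of $1/\epsilon$ that is at least $(1+9\epsilon)\ell/\mu$. Thus $B=\Theta(\ell/\log\ell)$.

Order $H=\mathbb Z_A^{40}$ lexicographically. A pair in $H^2$ *names* the closed interval between its entries, which is empty if the first exceeds the second.

A *tabulation map* from $\Gamma^L$ to a finite abelian group has the form $\sigma\mapsto\sum_bF_b(\sigma_b)$. When the $F_b$ are uniformly random, its values are uniform and pairwise independent.

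A *secret* consists of a constraint $(u_t,\pi_t)_t$, a tabulation map $h:\Gamma^L\to H$, and the following data for each *trial* $i\in[A]$:

- a tabulation map $h_i:\Gamma^L\to\mathbb Z_A$ and an offset $o_i\in H^2$;
- color tables $R_{i,s}:\mathbb Z_A\times\mathbb Z_A\to\mathbb Z_D$ for $s\in[c]$;
- shifts $r_{i,t,b}\in\mathbb Z_{9A}$ for $t\in\mathbb Z_D$ and $b\in[m]$, with $r_{i,t,0}=0$.

For each $i$ and $t$, the secret defines a program with input $(a,y)\in\Gamma^L\times H^2$. Its state is a register in $\mathbb Z_A$ and two flags in $\{<,=,>\}$. We identify the states with $\mathbb Z_{9A}$ so that the initial state $(0,=,=)$ is $0$.

For each of the 40 digit positions, the program reads $a_1,\dots,a_L$ and accumulates that digit of $h(\pi_t(a))$. This is possible because $\pi_t$ is local. In one more step it reads the corresponding two digits of $y$, updates the lexicographic comparisons with the two entries of $y-o_i$, and clears the register. Finally, it reads $a$ again and accumulates $h_i(\pi_t(a))$.

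This takes $m$ steps, in a reading order that does not depend on the secret. The final state is *accepting* if its flags show that $h(\pi_t(a))$ lies in the interval named by $y-o_i$. Write $\mathrm{next}_{i,t,b}$ for the transition function at step $b$.

The system has four kinds of attributes.

- **Names.** There is one attribute for each party $t$. It holds $u_t$.
- **Transitions.** There is one attribute $(b,i,t,\zeta,x)$ for each step $b$, trial $i$, party $t$, $\zeta\in\mathbb Z_{9A}$ and symbol $x$ that step $b$ can read. It holds $\mathrm{next}_{i,t,b}(\zeta-r_{i,t,b-1},x)+r_{i,t,b}$.
- **Colors.** There is one attribute $(s,i,t,\zeta,x)$ for each $s\in[c]$, $i$, $t$, $\zeta$ and $x\in\mathbb Z_A$. It holds $R_{i,s}(x,z)$ if $\zeta-r_{i,t,m}$ is an accepting state with register $z$. Otherwise it holds $\bot$.
- **Cells.** Each cell $p\in[B]$ holds a *token* $(i_p,y_p)\in[A]\times H^2$ and a *seed* $\alpha_p\in\mathbb Z_A^c$.

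The first three kinds form the *header*. A record belongs to $P$ if its header comes from a secret for which the intervals named by $y_p-o_{i_p}$, for $p\in[B]$, cover $H$. The seeds are unrestricted.

An allowed pattern is specified by

- a party $t$, a variable $u$ and a label $a\in\Sigma_u$;
- a cell $p$ and a value $(i,y,\alpha)$ for it;
- a *path* $(\zeta_1,\dots,\zeta_m)\in\mathbb Z_{9A}^m$, with $\zeta_0=0$;
- a vector $\rho\in\mathbb Z_D^c$ with $\sum_s\rho_s=t$.

It fixes name $t$ to $u$ and cell $p$ to $(i,y,\alpha)$. For each $b$, it fixes transition $(b,i,t,\zeta_{b-1},x_b)$ to $\zeta_b$, where $x_b$ is the symbol of $(a,y)$ read at step $b$. For each $s$, it fixes color $(s,i,t,\zeta_m,\alpha_s)$ to $\rho_s$.

Write $\sigma=\pi_t(a)$. The pattern matches a record exactly when the following hold:

1. The name and the cell agree with the record.
2. The path is the *masked run* on $(a,y)$, that is, the sequence of true states plus the shifts $r_{i,t,b}$.
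3. The hash $h(\sigma)$ lies in the cell's interval.
4. For all $s$, we have $\rho_s=R_{i,s}(\alpha_s,h_i(\sigma))$.

For a fixed program and input, uniformly random shifts make the masked run uniform on $\mathbb Z_{9A}^m$.

Every triple $(t,u,a)$ has the same number $\Lambda$ of allowed patterns. Put $k_0=\Lambda D|U|$.

The cells form a bank. So do the transitions for each fixed $b$, and the colors for each fixed $s$. There are $O(A^5)=O(\sqrt\ell)$ transition and color attributes, each with a domain of size $O(A)$. The seeds have $e^{B\mu}$ joint values and the tokens have $e^{\epsilon B\mu}$. Moreover,
$$B\mu=(1+9\epsilon)\ell+O(\log\ell),\qquad \ln|\mathcal A|\le\ln|U|+O(\sqrt\ell).\tag{1}$$
The system can be built in time $2^{O(\ell)}$ by enumerating secrets and cell values.

*2) Analysis:* A cover may spend more on some cells than on others. The next lemma lets us give shorter intervals to those cells. For a function $f$ and a set $J$, write $f(J)=\sum_{\sigma\in J}f(\sigma)$.

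*Lemma 2:* Let $f_1,\dots,f_B:\Gamma^L\to[0,1]$, and suppose that the totals $\ell_p=f_p(\Gamma^L)$ have average at most $(1+\epsilon)\ell$. Then there are a tabulation map $h$ and a partition of $H$ into possibly empty intervals $I_1,\dots,I_B$ such that $f_p(h^{-1}(I_p))\le(1-2\epsilon)\mu$ for all $p$.

*Proof:* Sort the cells by increasing $\ell_p$ and split them into $1/\epsilon$ classes of $\epsilon B$ cells each. Give empty intervals to the last class and discard it. For each other class $g$, let $W_g=\epsilon\ell+\max_{p\in g}\ell_p$. The maximum in a class is at most the average in the next class, so $\sum_gW_g\le(1+2\epsilon)\ell/\epsilon$.

Define $W$ by $1/W=\sum_g1/W_g$. The Cauchy–Schwarz inequality gives
$$W\le\frac{1+2\epsilon}{(1-\epsilon)^2}\,\epsilon\ell\le(1+5\epsilon)\epsilon\ell .$$
Split $H$ into segments $H_g$ of relative size at most $W/W_g+1/|H|$.

Choose $h$ at random, and call $f_p(h^{-1}(I))$ the *mass* of $I$ for $p$. For $p\in g$, the mass of $H_g$ has mean at most $W+o(1)$ and variance at most its mean. By Chebyshev's inequality, it exceeds $(1+6\epsilon)\epsilon\ell$ with probability $O(1/\ell)$. As $B=o(\ell)$, with high probability this happens for no cell.

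Also, since $|H|\ge\ell^4$ and the remaining cells have $\ell_p=O(\ell)$,
$$\mathbb E\sum_p\ \sum_{\sigma\ne\sigma':\,h(\sigma)=h(\sigma')}f_p(\sigma)f_p(\sigma')=o(1).$$
So with high probability, the mass $x$ of any single point for any remaining cell satisfies $x^2\le x+2$, and hence $x\le2$. Fix an $h$ with both properties.

Put $\theta=(1+6\epsilon)\ell/B$. We divide $H_g$ among class $g$, maintaining the following invariant: when $n'$ cells remain, the remaining segment has mass at most $n'\theta$ for each of them.

If that mass is at most $\theta$ for some cell, this cell takes the whole segment and the others get empty intervals. Otherwise, each cell marks the shortest prefix of mass at least $\theta$, and the cell with the longest prefix takes it. This preserves the invariant. Every cell receives mass at most $\theta+2\le(1-2\epsilon)\mu$. ∎

*Lemma 3:* If the agreement instance is satisfiable, then $\tau(P,\mathcal A)\le k_0$. If it is $\ell^{-C}$-sound, then $\tau(P,\mathcal A)>\ell k_0$.

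*Proof:* Given a satisfying labeling $a$, take the $k_0$ patterns with parameters $(t,u,a(u))$. Consider a record, and let $\sigma$ be the common projection in its constraint. Some cell, with value $(i,y,\alpha)$, has $h(\sigma)$ in its interval. Put $\rho_s=R_{i,s}(\alpha_s,h_i(\sigma))$ and $t=\sum_s\rho_s$. The chosen pattern of party $t$ with this cell, this $\rho$ and the masked run matches the record.

For the second claim, let $\mathcal C\subseteq\mathcal A$ have size at most $\ell k_0$. We construct a record that $\mathcal C$ misses.

*Step 1: the constraint.* Let $d_t(u,a)$ be the fraction of the patterns with parameters $(t,u,a)$ that lie in $\mathcal C$. Put $d_t(u)=\sum_ad_t(u,a)$. Its average over $t$ and $u$ is at most $\ell$. By Markov's inequality, at least an $\epsilon/2$ fraction of the constraints satisfy
$$\frac1D\sum_td_t(u_t)\le(1+\epsilon)\ell.\tag{2}$$
For a constraint, define $x_t(\sigma)=\sum_{a:\pi_t(a)=\sigma}d_t(u_t,a)$.

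Independently for each $t$, draw a labeling that gives $u$ the label $a$ with probability at least $d_t(u,a)/(2D\ell)$ whenever $d_t(u)\le2D\ell$. On a constraint satisfying (2), parties $t\ne t'$ agree with probability at least $\sum_\sigma x_t(\sigma)x_{t'}(\sigma)/(2D\ell)^2$. By soundness, some constraint satisfies both (2) and
$$\sum_{t\ne t'}\sum_\sigma x_t(\sigma)x_{t'}(\sigma)=O(\ell^{2-C}).\tag{3}$$
Fix this constraint.

*Step 2: the intervals.* Define $x_t(\sigma\mid p)$ like $x_t(\sigma)$, but take the fractions among the patterns that use cell $p$. Define $x_t(\sigma\mid p,\chi)$ by taking them among the patterns that fix cell $p$ to $\chi$. Each of these three quantities is an average of the next. Put
$$f_p(\sigma)=\frac1D\sum_t\min\{1,x_t(\sigma\mid p)\}.$$
By (2), Lemma 2 applies. Fix the resulting $h$, the intervals $I_p$, and a name $\bar I_p\in H^2$ for each interval. Draw the rest of the secret uniformly at random.

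*Step 3: good seeds.* Fix a cell $p$ and let $J=h^{-1}(I_p)$. For a trial $i$ and a seed $\alpha$, put $y=\bar I_p+o_i$ and $\chi=(i,y,\alpha)$.

For $\sigma\in J$, consider the patterns of $\mathcal C$ that have party $t$, variable $u_t$, a label $a$ with $\pi_t(a)=\sigma$, value $\chi$ in cell $p$, and the masked run on $(a,y)$ as their path. Let $V_t(\sigma)$ be the set of their vectors $\rho$. These sets do not depend on the color tables.

Call $\alpha$ *good* for trial $i$ if both of the following hold:

- (i) $\sum_t\sum_{\sigma\in J}|V_t(\sigma)|/D^c\le(1-\epsilon)\mu$.
- (ii) Whenever $t\ne t'$ and both $V_t(\sigma)$ and $V_{t'}(\sigma')$ are nonempty, $h_i(\sigma)\ne h_i(\sigma')$.

Choose $i$ and $\alpha$ uniformly. Then $\chi$ is uniform and independent of $h_i$. Given $\chi$ and $h_i$, different parties have independent shifts, and each masked run is uniform. Since also $|V_t(\sigma)|\le D^{c-1}$,
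$$\mathbb E\big[\,|V_t(\sigma)|\ \big|\ \chi,h_i\big]\le D^{c-1}w_t(\sigma),\qquad\text{where } w_t(\sigma)=\min\{1,x_t(\sigma\mid p,\chi)\}.\tag{4}$$
Let $F=\sum_t\sum_{\sigma\in J}w_t(\sigma)$. By concavity, $\mathbb EF\le Df_p(J)\le D(1-2\epsilon)\mu$. So the sum in (i) has mean at most $(1-2\epsilon)\mu$, and (i) holds with probability at least $\epsilon$.

By (4) and the independence of the parties, given $\chi$, condition (ii) fails with probability at most
$$D^{2c}\Big(\frac{F^2}{A}+\sum_{t\ne t'}\sum_\sigma w_t(\sigma)w_{t'}(\sigma)\Big).$$
We have $F\le A^{1/3}$ with probability $1-o(1)$. Also, $w_t(\sigma)\le BA^{c+81}x_t(\sigma)$. By (3), the double sum is therefore $O(B^2A^{2c+162}\ell^{2-C})=o(1)$.

Hence $\alpha$ is good with probability at least $\epsilon/2$. It follows that, with probability at least $\epsilon/4$ over $i$ and its data, at least $\epsilon A^c/4$ seeds are good.

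*Step 4: a safe seed.* Condition on such an outcome, leaving the color tables random. For a good $\alpha$ and $z\in\mathbb Z_A$, let $E_{\alpha,z}$ be the event that $(R_{i,s}(\alpha_s,z))_s$ lies in some $V_t(\sigma)$ with $h_i(\sigma)=z$. Let $q_{\alpha,z}$ be its probability. Call $\alpha$ *safe* if none of these events occurs. In that case no pattern of $\mathcal C$ that uses cell $p$ matches a record with this header and with $\chi$ in cell $p$.

By (ii), $E_{\alpha,z}$ forces $\sum_sR_{i,s}(\alpha_s,z)$ to take one particular value. So $q_{\alpha,z}\le1/D$. By (i), $\sum_zq_{\alpha,z}\le(1-\epsilon)\mu$. Different values of $z$ use independent table entries, and therefore
$$P_\alpha:=\Pr[\alpha\text{ is safe}]=\prod_z(1-q_{\alpha,z})\ge\exp\Big(-\frac{(1-\epsilon)\mu}{1-1/D}\Big)\ge A^{40-c}.$$

Let $\alpha\ne\alpha'$ be good. If they differ in every coordinate, their safety events are independent. In any case they differ in some coordinate, so the color sum for $\alpha'$ is uniform given the entries used by $\alpha$. Hence $\Pr[E_{\alpha,z}\cap E_{\alpha',z}]\le q_{\alpha,z}/D$, which gives
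$$\frac{\Pr[\alpha\text{ and }\alpha'\text{ are safe}]}{P_\alpha P_{\alpha'}}\le\prod_z\Big(1+\frac{4q_{\alpha,z}}D\Big)\le e^{4\mu/D}=A^{1/2}.$$

Let $Z=\sum_{\alpha\text{ good}}\mathbf 1[\alpha\text{ is safe}]/P_\alpha$, so that $\mathbb EZ\ge\epsilon A^c/4$. Each seed shares a coordinate with at most $cA^{c-1}$ others. Thus
$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac{A^{c-40}+cA^{c-1/2}}{\epsilon A^c/4}=o(1),$$
and a safe seed exists with probability $1-o(1)$.

*Step 5: the record.* The trials are independent, and on average a trial has a safe seed for cell $p$ with probability at least $\epsilon/5$. So the probability that some cell has no safe seed in any trial is at most $Be^{-\epsilon A/5}<1$. Fix a secret for which every cell has one, and put the corresponding value $\chi$ in each cell. The intervals cover $H$, so this record lies in $P$. No pattern of $\mathcal C$ matches it. ∎

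If some record of $P$ is matched by no allowed pattern, Lemma 3 shows that the formula is unsatisfiable. We can test for this, so from now on we assume that $\tau(P,\mathcal A)$ is finite.

### C. Binary Attributes

*Theorem 1:* For every $\epsilon>0$, gap-$((1-\epsilon)\ln n)$ pattern cover is NP-hard on complete binary tables, where $n=2^j$. Equivalently, it is NP-hard to approximate within $(1-\epsilon)\ln n$ the minimum number of terms in a DNF for a truth table of length $n$.

*Proof:* Use regime (a) of Lemma 1. Encode each header attribute, each token and each seed by binary words of a fixed length and a fixed weight. A domain of size $Z$ needs $\log_2Z+O(\log\log(Z+2))$ bits. Let the header and tokens use $j_0$ bits, and let the seeds use $j_1$ bits. By (1),
$$j_0\ln2\le2\epsilon\ell,\qquad j_1\ln2\le(1+10\epsilon)\ell .$$

Replace each allowed pattern by the conjunction of the variables that equal 1 in its codewords. Words of equal weight are incomparable, so this monotone term matches the same records of $P$ as the pattern did. Let $F$ be the disjunction of these terms. It is true on $P$.

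A string lies outside $P$ exactly when its first $j_0$ bits are invalid or some seed is not a codeword. So the complement of $P$ has a DNF with at most $S=2^{j_0}+\ell^{O(1)}$ terms. Put $j_2=\lceil\log_2(|\mathcal A|S)\rceil+1$, which satisfies $j_2\ln2\le3\epsilon\ell$. For $z\in\{0,1\}^{j_2}$, mark $(x,z)$ positive when
$$F(x)\ \wedge\ (x\notin P\ \text{ or }\ z\text{ has odd weight}).$$
Call this table $T$, and write $\tau=\tau(P,\mathcal A)$. We claim that
$$2^{j_2-1}\tau\le\tau(T)\le2^{j_2-1}(\tau+1).$$

For the upper bound, use an optimal cover of $P$ once for each odd $z$. Cover the positive strings with $x\notin P$ by at most $|\mathcal A|S$ further terms.

For the lower bound, consider a term that matches no negative string and matches some $(x,z)$ with $x\in P$. It must fix every bit of $z$. Its set of $x$-values is a subcube on which $F$ is true. The least point of this subcube satisfies a monotone term of $F$, so the whole subcube satisfies that term. Each odd $z$ therefore needs at least $\tau$ terms of its own.

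Take $k=2^{j_2-1}(k_0+1)$. By Lemma 3, the gap is at least $(1-\epsilon)\ell$. Since $\ln n\le(1+15\epsilon)\ell$, this is at least $(1-16\epsilon)\ln n$. The reduction takes time $2^{O(\ell)}=N^{O(1)}$. ∎

### D. Merging Attributes

We now replace a bank by far fewer attributes. Each old attribute will be a random function of a subset of the new ones. These subsets overlap heavily, and a cover might try to exploit the overlaps. We show that any such cover can be simulated by a random family of patterns in the original system.

*Lemma 4:* Let $Y,V,\Omega$ be finite sets, and let $\mathcal T$ be a finite family of *tests* $Y\times V\times\Omega\to[-1,1]$ that is closed under negation. Let $\delta>0$ and $m_0=\lceil18\delta^{-2}\ln(4|Y||V||\Omega|)\rceil$. A uniformly random $\phi:Y\to V$ has the following property, except with probability at most $|\mathcal T|^{m_0}e^{-\delta^2|Y|/18}$. For every $f:Y\to\Omega$ there is a random function $\tilde f:Y\times V\to\Omega$ such that
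$$\big|\,\mathbb E\,\psi(y,\phi(y),f(y))-\mathbb E\,\psi(y,v,\tilde f(y,v))\,\big|\le\delta\quad\text{for all }\psi\in\mathcal T .$$
Here $y$ and $v$ are uniform, and $y$, $v$ and $\tilde f$ are independent.

*Proof:* For an average $\bar\psi$ of $m_0$ tests, let $\psi_*(y,v)=\min_\omega\bar\psi(y,v,\omega)$. By Hoeffding's inequality and a union bound, except with the stated probability,
$$\mathbb E\,\psi_*(y,v)\le\mathbb E\,\psi_*(y,\phi(y))+\delta/3$$
for all such averages. Assume this, and fix $f$.

Let $\psi$ be any convex combination of tests. Sampling $m_0$ tests from it shows that some average $\bar\psi$ is within $\delta/3$ of $\psi$ at every point. Let $\tilde f(y,v)$ minimize $\bar\psi(y,v,\cdot)$. Then
$$\mathbb E\,\bar\psi(y,v,\tilde f(y,v))\le\mathbb E\,\bar\psi(y,\phi(y),f(y))+\delta/3 .$$
So the same inequality holds for $\psi$, with $\delta$ in place of $\delta/3$. By the minimax theorem, one distribution over functions $\tilde f$ satisfies it for all tests at once. Closure under negation gives the absolute value. ∎

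*Lemma 5:* Fix $0<\eta<1$. Let $(P,\mathcal A)$ be a system with $1\le\tau=\tau(P,\mathcal A)<\infty$. Suppose that it has a bank with domain $V$, divided into $G$ batches of $K=2^r$ attributes, where $r\ge1$. Let $M$ be an integer with $M\ge\max\{|\mathcal A|,|V|^K,GK\}$. If $G>1$, assume also that the records have at most $M$ distinct restrictions to the attributes outside the bank.

Put $q=M^{60}$ and $\kappa=q^{r+1}/|V|$. There is a randomized algorithm that replaces the bank by $G+2r$ attributes with domain $[q]$, and preserves all banks disjoint from it. Its running time is polynomial in $q^{G+r}$ and the size of the system. With probability $1-o(1)$ as $M\to\infty$, its output $(P',\mathcal A')$ satisfies
$$|\mathcal A'|\le Mq^{r+1},\qquad|P'|\le q^{3r+3}|P|,\qquad(1-\eta)\kappa\tau\le\tau(P',\mathcal A')\le(1+\eta)\kappa\tau .$$

The bounds on $|\mathcal A'|$ and $|P'|$ have no factor $q^G$. This is what will preserve the leading constant in Theorem 2.

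*Proof:* Index the bank by $(g,w)\in[G]\times\{0,1\}^r$. The new attributes are $X_1,\dots,X_G$ and $\xi=(\xi_{b,0},\xi_{b,1})_{b\in[r]}$. The *view* of $(g,w)$ is
$$y_{g,w}=(X_g,\xi_{1,w_1},\dots,\xi_{r,w_r})\in Y=[q]^{r+1}.$$
Choose independent random functions $\phi_{g,w}:Y\to V$.

A *lift* of a record $x\in P$ agrees with $x$ outside the bank and has $\phi_{g,w}(y_{g,w})=x_{g,w}$ for all $g,w$. To form $P'$, keep each lift independently with probability
$$\min\{1,\ q^{r+2}(|V|^K/q)^G\}.$$
When $G=1$, every lift is kept.

Let $\mathcal A_{g,w,v}$ be the set of allowed patterns that fix $(g,w)$ to $v$. Such a pattern has one *lift* for each $y\in\phi_{g,w}^{-1}(v)$, which fixes the view to $y$ instead. These lifts form $\mathcal A'$.

The bound on $|\mathcal A'|$ is immediate. We have $\mathbb E|P'|\le q^{3r+2}|P|$, so Markov's inequality gives the bound on $|P'|$. By the Chernoff bound, with high probability every pattern has at most $(1+\eta)\kappa$ lifts. Lifting an optimal cover then gives the upper bound on $\tau(P',\mathcal A')$. It remains to prove the lower bound.

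*Step 1: the tests.* For each batch $g$, partition $P$ into *classes*. If $G=1$, group the records by their values in the bank. If $G>1$, group them by their values in batch $g$ and outside the bank. There are at most $M^3$ classes over all batches.

Let $\Omega=2^{\mathcal A}$. For a class $Q$ of batch $g$, define a predicate $\Psi_Q$ on tuples $(v_w,\omega_w)_w\in(V\times\Omega)^K$. It equals 1 when both of the following hold, and 0 otherwise:

- The values $(v_w)_w$ are those of $Q$ in batch $g$.
- Some record of $Q$ is matched by no pattern of $\bigcup_w(\omega_w\cap\mathcal A_{g,w,v_w})$.

For attribute $(g,w)$ we use two kinds of tests. The first kind is $\pm|\omega\cap\mathcal A_{g,w,v}|/M$. The second is a sign times $\Psi_Q$, evaluated with $(v,\omega)$ in position $w$. The sign may be any function of $y$ that ignores $X_g$. The pair in each other position may be any function of $y$ that ignores at least one coordinate.

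This family does not depend on the functions $\phi$. A function that ignores a coordinate is described by $q^r$ values, so $\ln|\mathcal T|\le M^3q^r$.

Apply Lemma 4 with $\delta=M^{-13}$. Then $m_0\le M^{28}$, whereas $\delta^2|Y|=M^{34}q^r$. So with high probability its conclusion holds for every $(g,w)$. Fix such functions $\phi_{g,w}$.

*Step 2: the simulation.* Let $\mathcal C'\subseteq\mathcal A'$ have size at most $(1-\eta)\kappa\tau$. Let $f_{g,w}(y)$ be the set of patterns in $\mathcal A_{g,w,\phi_{g,w}(y)}$ whose lift at $y$ belongs to $\mathcal C'$.

Draw the functions $\tilde f_{g,w}$ of Lemma 4 independently, and draw the new attributes uniformly. Put
$$\tilde{\mathcal C}_g=\bigcup_{w,v}\big(\tilde f_{g,w}(y_{g,w},v)\cap\mathcal A_{g,w,v}\big),\qquad\tilde{\mathcal C}=\bigcup_g\tilde{\mathcal C}_g .$$
The first kind of test gives
$$\mathbb E|\tilde{\mathcal C}|\le|\mathcal C'|/\kappa+M^3\delta\le(1-\eta/2)\tau .$$
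So with probability at least $\eta/2$, the family $\tilde{\mathcal C}$ is too small to cover $P$.

For a class $Q$ of batch $g$, define
$$\begin{aligned}
a_Q(\xi)&=|V|^K\,\mathbb E_{X_g}\,\Psi_Q\big((\phi_{g,w}(y_{g,w}),f_{g,w}(y_{g,w}))_w\big),\\
\tilde a_Q(\xi)&=\Pr\big[\tilde{\mathcal C}_g\text{ misses a record of }Q\ \big|\ \xi\big].
\end{aligned}$$
The second expression arises from the first by replacing each pair with $(v_w,\tilde f_{g,w}(y_{g,w},v_w))$, for independent uniform $v_w$, and averaging.

Multiply by the sign of $a_Q(\xi)-\tilde a_Q(\xi)$, average over $\xi$, and make the replacements one at a time. When replacing position $w$, fix the attributes outside its view and the randomness of the positions already replaced. Every other position $w'$ ignores $\xi_{b,w_b}$ for some $b$ with $w'_b\ne w_b$. The sign ignores $X_g$. So each replacement is measured by a test of the second kind, and
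$$\mathbb E_\xi\,|a_Q(\xi)-\tilde a_Q(\xi)|\le|V|^KK\delta\le M^{-11}.$$

By Markov's inequality, all but a $1/M$ fraction of the values of $\xi$ satisfy
$$|a_Q(\xi)-\tilde a_Q(\xi)|\le M^{-7}\quad\text{for every class }Q.\tag{5}$$
Fix such a $\xi$ for which $\tilde{\mathcal C}$ fails to cover $P$ with conditional probability at least $\eta/3$.

*Step 3: one batch.* Suppose that $G=1$. Some class has $\tilde a_Q\ge\eta/(3M^3)$, and so $a_Q>0$ by (5). Hence $\mathcal C'$ misses a lift of a record of $Q$. This lift belongs to $P'$.

*Step 4: several batches.* Suppose that $G>1$. All records in a class of batch $g$ are matched by the same patterns among those that use batch $g$. Given $\xi$, the families $\tilde{\mathcal C}_g$ are independent. So $\tilde{\mathcal C}$ misses a record $x$ with probability $\prod_g\tilde a_{Q_g(x)}$, where $Q_g(x)$ is the class of $x$ for batch $g$.

Call a class *light* if $\tilde a_Q<M^{-4}$. The probability that some $\tilde{\mathcal C}_g$ misses one of its light classes is at most $1/M$. Every other class has $a_Q\ge(1-M^{-3})\tilde a_Q$, by (5). Summing over the records that have no light class gives
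$$\sum_{x\in P}\prod_ga_{Q_g(x)}\ge(1-M^{-3})^G\Big(\frac\eta3-\frac1M\Big)\ge\frac\eta4 .$$

The left side, multiplied by $(q/|V|^K)^G$, is exactly the number of lifts with this $\xi$ that $\mathcal C'$ misses. The probability that none of them is kept is at most $\exp(-\eta q^{r+2}/4)$. There are at most $2^{Mq^{r+1}}$ families $\mathcal C'$, so a union bound completes the proof. ∎

### E. Doubly Logarithmically Many Attributes

*Theorem 2:* For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$, no randomized polynomial-time algorithm solves gap-$((1-\epsilon)\ln n)$ pattern cover on tables with at most $C_\epsilon\log\log n$ attributes and unrestricted domains.

*Proof:* Build the system of Section IV-B in regime (b). Since $L=O(1)$, it has $O(1)$ transition and color banks. We apply Lemma 5 to each of these and then to the cells. Choose the constant $\eta$ so that all the applications together shrink the gap by a factor no worse than $1-\epsilon$. Whenever necessary, pad a bank with constant attributes that no pattern fixes.

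For the transition and color banks, use $G=1$ and $r=O(\log\ell)$. Initially, $M=\lceil e^{\ell^{0.6}}\rceil$ bounds both the number of allowed patterns and the number of assignments to the padded header. Each application replaces this bound by $M^{O(\log\ell)}$. After all of them, the header has $O(\log\ell)$ attributes and both numbers are at most $e^{\ell^{0.7}}$. By (1), the number of records is at most
$$e^{\ell^{0.7}}e^{(1+\epsilon)B\mu}\le e^{(1+11\epsilon)\ell}.$$

For the cells, we have $|V|=A^{c+81}$. Take
$$M=\Big\lceil\exp\Big(\frac{\epsilon\ell}{200\log_2\ell}\Big)\Big\rceil .$$
Let $K=2^r$ be the largest power of two with $|V|^K\le M$, and let $G=\lceil B/K\rceil=O(\log\ell)$. The hypotheses of Lemma 5 hold because $M\ge e^{\ell^{0.7}}$. Since $r+1\le\log_2\ell$, we have $q^{3r+3}\le e^{\epsilon\ell}$.

The resulting system $(P',\mathcal A')$ has $j=O(\log\ell)$ attributes and at most $e^{(1+12\epsilon)\ell}$ records. Let $k$ be the product of $k_0$ and the factors $(1+\eta)\kappa$, rounded down. With high probability, $\tau(P',\mathcal A')$ is at most $k$ if the formula is satisfiable, and exceeds $(1-\epsilon)\ell k$ otherwise.

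It remains to enforce the list of allowed patterns by negative records. Mark the records of $P'$ positive. For each $x\in P'$, consider each set $S$ of attributes that contains the support of no allowed pattern matching $x$. Add a negative record that equals $x$ on $S$ and has a new symbol $\#$ elsewhere.

No allowed pattern matches a negative record. Conversely, suppose that a pattern with support $S$ matches a positive record $x$ and no negative record. Then $S$ contains the support of an allowed pattern matching $x$, and that allowed pattern can replace it. Hence $\tau(T)=\tau(P',\mathcal A')$.

This step multiplies the number of records by at most $2^j=\ell^{O(1)}$. Pad the table with negative records made of unused symbols until $n=\lfloor e^{(1+13\epsilon)\ell}\rfloor$. Then $j=O(\log\log n)$, and the gap is at least $(1-14\epsilon)\ln n$. The reduction takes time $2^{O(\ell)}=N^{O(\log N)}$. ∎

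We can now return to the problem of [1].

*Corollary 1:* Let $\gamma_1,\gamma_2\ge1$ be functions of $n$, computable in time polynomial in $n$, with $\min\{\gamma_1,\gamma_2\}\le(1-\epsilon)\ln n$ for all large $n$. There is no polynomial-time $(\gamma_1,\gamma_2)$-approximation

(a) on complete binary tables, unless P = NP;

(b) on tables with at most $C_\epsilon\log\log n$ attributes, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$.

*Proof:* Given an instance of pattern cover, assign measure 1 to the positive records and $\lceil\gamma_2k\rceil+1$ to the negative ones. Let $\hat s$ be the fraction of positive records.

If $\tau(T)\le k$, then $\mathrm{OPT}\le k$, and the output costs at most $\gamma_2k$. So it matches no negative record, and it must match every positive one. Each of its nonempty patterns costs 1, so there are at most $\min\{\gamma_1,\gamma_2\}k$ of them. No such output exists if $\tau(T)>(1-\epsilon)k\ln n$. ∎

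## V. ALGORITHMS

At most $n2^j$ patterns match some record, so they can be enumerated in polynomial time when $j=O(\log n)$. The following bounds use the potential method of Young [19] and the partial cover algorithm of Bar-Yehuda [20].

*Theorem 3:* For $j=O(\log n)$, there are polynomial-time algorithms that give

(a) an $(\ln n+O(1),\ \ln n+O(\sqrt{\ln n}))$-approximation;

(b) a $(2^{j+1},2^{j+2})$-approximation.

*Proof:* We may assume that $k\le n$ and $n\ge3$. OPT is within a factor $k$ of the cost of some pattern. So we can try polynomially many budgets $W$, one of which lies in $[\mathrm{OPT},(1+1/\ln n)\mathrm{OPT}]$. For each budget, discard the patterns that cost more than $W$, and read $0/0$ as $0$. We return the cheapest output that meets the coverage requirement and the stated size bound.

(a) Put $m=\lceil k\ln(3n)\rceil$, $\eta=1/\sqrt{\ln n}$ and $\beta=(\eta m/k+\ln3)/\ln(1+\eta)$. After $i$ steps, let $R_i$ be the number of records still needed and let $C_i$ be the cost so far. In each of $m$ steps, add one pattern or none so as to minimize
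$$\Phi_i=R_i(1-1/k)^{m-i}+(1+\eta)^{C_i/W-\beta}(1+\eta/k)^{m-i}.$$

Consider a random member of an optimal solution, padded to $k$ members with empty choices. In expectation, it multiplies $R_i$ by at most $1-1/k$. By convexity, it multiplies $(1+\eta)^{C_i/W}$ by at most $1+\eta/k$. Hence $\Phi_m\le\Phi_0\le2/3$. So $R_m=0$ and $C_m\le\beta W$, where $\beta=\ln n+O(\sqrt{\ln n})$.

(b) Weighted partial set cover has an $f$-approximation when every element lies in at most $f$ sets and $f\ge2$ [20]. Apply it with $f=2^j$, giving each pattern the weight $1/k+\mathrm{cost}/W$. An optimal solution has weight at most 2. So the output has at most $2fk$ patterns and costs at most $2fW\le4f\,\mathrm{OPT}$. ∎

Part (a) shows that the factor in Corollary 1 is optimal. Part (b) achieves $\frac12\ln n$ in both criteria when $j\le\log_2\ln n-3$. So the number of attributes in Theorem 2 is optimal up to a constant factor.

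## VI. CONCLUSIONS

We showed that patterns with costs computed from the data have the same worst-case approximation threshold as arbitrary sets, when the coverage requirement must be met. For complete binary tables this assumes only $\mathrm P\ne\mathrm{NP}$. For large domains, $\Theta(\log\log n)$ attributes are necessary and sufficient, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{O(\log N)})$.

Two questions remain. The first is whether Theorem 2 holds under $\mathrm P\ne\mathrm{NP}$ alone. The second is the best value of $C_\epsilon$, and in particular whether $(1+o(1))\log_2\ln n$ attributes suffice.
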